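\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\title{How hard is it to exploit a logit adversary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Opponents in multi-agent learning, security games, and adversarial training are often modelled as logit responders: they play an action with probability proportional to $\exp(\lambda\cdot\text{payoff})$. The best strategy to commit to against such an opponent defines the quantal Stackelberg equilibrium. Computing it is NP-hard in extensive-form games, but its complexity in matrix games has remained undetermined.

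We determine this complexity. In zero-sum games with at most $N$ actions per player and payoffs in $[0,1]$, an $\e$-optimal commitment can be found in polynomial time if $\lambda\le 2$ or $\lambda\ge \ln N/\e$. We prove that both thresholds are sharp unless $\mathrm{P}=\mathrm{NP}$. Between them, the optimal running time under the gap exponential time hypothesis is $N^{\Theta(\lambda\min\{\lambda,\ln N\}/\e)}$. At constant accuracy, the hardest opponents therefore require time $N^{\Theta(\log^2N)}$. We also find the optimal exponent for general-sum games, and show that efficient no-regret learning against a fixed $\lambda$ is possible exactly when $\lambda\le2$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many learning systems have to fix a randomised strategy before an opponent acts. Examples are patrol schedulers, game-playing agents, and ensembles of classifiers under attack. If the game is given by a matrix and the opponent is perfectly rational, then linear programming finds the best strategy to commit to \citep{CS06}. Actual opponents make mistakes, and a good strategy should profit from them. The standard model for these mistakes is the \emph{logit quantal response} \citep{MP95}, in which the opponent samples from a Gibbs distribution with rationality parameter $\lambda$. An optimal commitment against this response defines a \emph{quantal Stackelberg equilibrium} (QSE). In the zero-sum case, the objective is the Boltzmann softmax of reinforcement learning \citep{AL17}. It also serves as a training objective in adversarial machine learning, where the opponent is called a Bayesian adversary \citep{DJLL24}.

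The statistical side of the problem has received much attention, see, e.g., \cite{SKT16}, \cite{WSFX22}, \cite{CWY23}, and \cite{Zhang26}. Once the game has been learnt, however, a non-convex optimisation problem remains. \cite{YOT12} solve it for security games by using their separable structure. For arbitrary matrix games, \cite{CLBA20} combine the transformation of \cite{Dinkelbach67} with gradient methods and mixed-integer programming, which gives no general polynomial bound. \cite{MCLA21} prove that computing a QSE is NP-hard in extensive-form games. There, the opponent responds separately at many information sets, whereas a matrix game has a single response. Hardness is also known for general-sum matrix games in a different model, where the opponent picks the most damaging approximate best response \citep{GHWX23}. To our knowledge, it has been open whether the logit QSE of a zero-sum matrix game can be computed in polynomial time, and how quickly it can be approximated.

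Here we answer both questions. Consider games with at most $N$ actions per player and payoffs in $[0,1]$, let $\e$ be the additive accuracy, and put
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\lambda\min\{\lambda,\ln N\}}{\e}.
\end{equation}
Two regimes are easy for elementary reasons. If $\lambda\le2$, then Dinkelbach's subproblems are convex. If $\lambda\ge\ln N/\e$, then a minimax strategy is accurate enough. For the range in between, we
\begin{itemize}
\item give an algorithm with running time $N^{O(\kappa)}$,
\item prove that neither threshold can be improved unless $\mathrm P=\mathrm{NP}$, so that the problem is NP-hard for every fixed $\lambda>2$, and
\item prove that time $N^{\Omega(\kappa)}$ is necessary for $2+\delta\le\lambda\le(1-\delta)\ln N/\e$, for any fixed $\delta>0$, under the gap exponential time hypothesis.
\end{itemize}
The difficulty thus grows with $\lambda$ until the exponent reaches the order $\ln^2N/\e^2$, and then collapses. At constant accuracy, this peak has one more logarithm than the familiar bound $N^{O(\log N)}$ for approximate Nash equilibria \citep{LMM03}.

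The algorithm searches over sparse strategies, a well-known device \citep{LMM03,dKdHE08,Barman15}. The lower bounds take assignments to blocks of a formula as actions, as do \cite{AIM14} and \cite{BKW15}. Our main task is to test the consistency of about $\kappa$ blocks through a single Gibbs distribution. We do so by letting consistent blocks raise the variance of the payoffs in a group of columns, and hence the partition function of that group. With the same tools, we
\begin{itemize}
\item show that the optimal exponent in general-sum games is $\Theta(\lambda^2/\e)$ for $\lambda\ge1$, and
\item show that $\lambda=2$ is also the threshold for computationally efficient no-regret learning.
\end{itemize}

Section~\ref{sec:problem} defines the problem and states the complexity assumptions. Section~\ref{sec:alg} contains the algorithms. We construct the reduction in Section~\ref{sec:red} and derive the lower bounds in Section~\ref{sec:lower}. Sections~\ref{sec:general} (general-sum games) and \ref{sec:learn} (learning) contain the extensions, and Section~\ref{sec:concl} closes the paper.

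\section{Optimal commitment and its logit relaxation}\label{sec:problem}
A \emph{game} consists of two matrices $A,A'\in[0,1]^{m\times n}$ with rational entries. If the \emph{leader} plays row $i$ and the \emph{follower} plays column $j$, then the follower gains $A_{ij}$ and the leader loses $A'_{ij}$. The game is \emph{zero-sum} if $A'=A$, which we assume unless we say otherwise. The leader commits to a point $x$ of the probability simplex $\Delta_m$. The follower sees the payoff vector $\ell=A^\top x$ and draws a column from
\[
q_j(\ell):=\frac{e^{\lambda\ell_j}}{\sum_{j'=1}^n e^{\lambda\ell_{j'}}}\qquad(j=1,\dots,n),
\]
where $\lambda>0$ is rational. With $B(\ell,\ell'):=\sum_jq_j(\ell)\ell'_j$, the leader's problem is
\begin{equation}\label{eq:problem}
\OPT:=\min_{x\in\Delta_m}F(x),\qquad F(x):=B(A^\top x,A'^\top x).
\end{equation}
We call $x$ \emph{$\e$-optimal} if $F(x)\le\OPT+\e$. Payoffs in an interval of length $R$ are covered by replacing $(\lambda,\e)$ with $(\lambda R,\e/R)$. Every affine function $\Delta_m\to[0,1]$ is the payoff of a column, whose entries are its values at the vertices. We often specify columns in this way.

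\paragraph{Relaxation.} The entropy of $q(\ell)$ equals $\ln\sum_je^{\lambda\ell_j}-\lambda B(\ell,\ell)$ and is at most $\ln n$. Therefore,
\begin{equation}\label{eq:entropy}
\max_j\ell_j-\frac{\ln n}{\lambda}\le B(\ell,\ell)\le\max_j\ell_j.
\end{equation}
So \eqref{eq:problem} relaxes the minimax problem, and the follower's mistakes are worth at most $\ln n/\lambda$ to the leader. Unlike the maximum, $B(\ell,\ell)$ is not monotone in $\ell$. The next example shows how the leader can use this.

\begin{example}\label{ex:bait}
Let $n\ge3$ and $w:=\ln(n-1)/\lambda\le\frac12$. Consider the two rows
\[
(\tfrac12,0,\dots,0)\qquad\text{and}\qquad(\tfrac12,\tfrac12-w,\dots,\tfrac12-w).
\]
The first row loses at least $\frac12-\frac12(n-1)e^{-\lambda/2}$. Against the second row, the last $n-1$ columns together have probability $\frac12$, and the loss is $\frac12-\frac w2$. For large $\lambda$ the second row is better, although it is dominated. The leader gains by making many inferior columns attractive enough to act as \emph{bait}.
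\end{example}

\subsection{Assumptions}
Our algorithms are unconditional. The fine-grained lower bounds use one of two standard hypotheses. The first goes back to \cite{IPZ01}, the second to \cite{Dinur16} and \cite{MR17}.

\begin{assumption}[ETH]\label{ass:eth}
For some $\beta>0$, satisfiability of 3-CNF formulae with $s$ clauses cannot be decided in time $O(e^{\beta s})$.
\end{assumption}

\begin{assumption}[Gap-ETH]\label{ass:gap}
For some $\alpha,\beta>0$, no algorithm with running time $O(e^{\beta s})$ distinguishes satisfiable 3-CNF formulae with $s$ clauses from those in which every assignment violates at least $\alpha s$ clauses.
\end{assumption}

A formula $\varphi$ is \emph{regular} if each clause has three distinct variables and each variable lies in exactly five clauses. Its size $|\varphi|$ is the number of occurrences of variables. The reductions of \cite{PY91} and \cite{Feige98} make a 3-CNF formula regular. They preserve satisfiability and cost only constant factors in the size and in the fraction of violated clauses. Together with the PCP theorem \citep{ALMSS98} and its version of size $s\,\mathrm{polylog}\,s$ \citep{Dinur07}, they give the following known facts.

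\begin{proposition}\label{prop:pcp}
There is a rational $\alpha\in(0,1)$ with the following property. Call a regular formula \emph{far} if every assignment violates at least a fraction $\alpha$ of its clauses. Then distinguishing satisfiable from far regular formulae
\begin{itemize}
\item[(a)] is NP-hard,
\item[(b)] is impossible in time $O(e^{\beta_0|\varphi|})$, for some $\beta_0>0$, under Assumption~\ref{ass:gap}, and
\item[(c)] is impossible in time $\exp(O(|\varphi|/\ln^{\beta_1}|\varphi|))$, for some $\beta_1>0$, under Assumption~\ref{ass:eth}.
\end{itemize}
\end{proposition}

We fix this $\alpha$ and write $\theta:=\alpha/24$ throughout.

\section{Three algorithms}\label{sec:alg}
We begin with the upper bounds. Polynomial factors in the encoding length of the input are suppressed.

\begin{theorem}\label{th:upper}
Let $\e\in(0,1)$. An $\e$-optimal strategy of a zero-sum game can be computed
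\begin{itemize}
\item[(a)] in time $\mathrm{poly}(m,n,\ln(1/\e))$ if $\lambda\le2$,
\item[(b)] by one linear program if $\lambda\ge\ln n/\e$, and
\item[(c)] in time $m^k\,\mathrm{poly}(m,n,k)$ for every $\lambda$, where $k=\lceil(2\lambda+\min\{\lambda^2,4\lambda\ln n\})/\e\rceil$.
\end{itemize}
\end{theorem}

If $\lambda\ge2$ and $N\ge\max\{m,n,3\}$, then $k\le\lceil6\kappa\rceil$. Parts (b) and (c) together give the time $N^{O(\ln^2N/\e^2)}$ uniformly in $\lambda$. Part (c) rests on a bound for the curvature of $B$. The first identity below is the finite form of the gradient formula of \cite{DJLL24}.

\begin{lemma}\label{lem:deriv}
Let $\ell,\ell'\in[0,1]^n$ and $h,h'\in[-1,1]^n$, and put $\phi(t):=B(\ell+th,\ell'+th')$. Then, with all moments taken under $q(\ell)$,
\begin{align*}
\dot\phi(0)&=\E h'+\lambda\Cov(\ell',h),\\
\ddot\phi(0)&=2\lambda\Cov(h',h)+\lambda^2\E\big[(\ell'-\E\ell')(h-\E h)^2\big].
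\end{align*}
In particular, $|\dot\phi(0)|\le1+\lambda$ and $\ddot\phi(0)\le2\lambda+\lambda^2$. If $\ell'=\ell$, then also $\ddot\phi(0)\le2\lambda+4\lambda\ln n$.
\end{lemma}
\begin{proof}
Along the line $\ell+th$ we have $\dot q_j=\lambda q_j(h_j-\E h)$. Applying this once and twice gives the two identities. Both covariances are at most $1$ in absolute value. Since $(h-\E h)^2\le4$, the last expectation is at most $4\E(\ell'-\E\ell')_+$. A random variable with values in $[0,1]$ satisfies $\E(\ell'-\E\ell')_+\le\frac14$. If $\ell'=\ell$, then $(\ell_j-\E\ell)_+\le\ln n/\lambda$ for all $j$ by \eqref{eq:entropy}.
\end{proof}

We record one consequence of the bound on $\dot\phi$. If two games differ by at most $\eta$ in every entry, then their objectives $F$ and $\tilde F$ satisfy
\begin{equation}\label{eq:lip}
\sup_{x\in\Delta_m}|F(x)-\tilde F(x)|\le(1+\lambda)\eta.
\end{equation}

\begin{lemma}\label{lem:sparse}
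Let $S:=2\lambda+\lambda^2$ for a general-sum game and $S:=2\lambda+\min\{\lambda^2,4\lambda\ln n\}$ for a zero-sum game. For each $k\ge1$, some average $x$ of $k$ vertices of $\Delta_m$, with repetition allowed, satisfies $F(x)\le\OPT+S/(2k)$.
\end{lemma}
\begin{proof}
Let $x^*$ be optimal and draw $i_1,\dots,i_k$ independently from $x^*$. Write $\mathbf e_i$ for the vertices and put
\[
x^{(r)}:=\tfrac1k\big(\mathbf e_{i_1}+\dots+\mathbf e_{i_r}+(k-r)x^*\big)\in\Delta_m\qquad(r=0,\dots,k).
\]
The increment $x^{(r)}-x^{(r-1)}=(\mathbf e_{i_r}-x^*)/k$ has conditional mean zero. Its images under $A^\top$ and $A'^\top$ lie in $[-1/k,1/k]^n$. Taylor's formula and Lemma~\ref{lem:deriv} give $\E F(x^{(r)})\le\E F(x^{(r-1)})+S/(2k^2)$. Summing over $r$ yields $\E F(x^{(k)})\le\OPT+S/(2k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(a) We use the fractional programming reduction of \cite{Dinkelbach67}, which \cite{YOT12} and \cite{CLBA20} have applied to quantal responses. For $v\in[0,1]$ and $\ell=A^\top x$, let
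\[
G_v(x):=\sum_j(\ell_j-v)e^{\lambda(\ell_j-v)}=(F(x)-v)\sum_je^{\lambda(\ell_j-v)}.
\]
The second derivative of $y\mapsto ye^{\lambda y}$ is $\lambda(2+\lambda y)e^{\lambda y}$, which is non-negative on $[-1,1]$ when $\lambda\le2$. Hence $G_v$ is convex. The ellipsoid method \citep{GLS88} finds a point $x_v$ that minimises $G_v$ up to $e^{-2}\e/4$. If $\OPT\le v$, then $\min G_v\le0$, and so $F(x_v)\le v+\e/4$. Evaluating $F(x_v)$ up to $\e/8$ thus certifies either $F(x_v)\le v+\e/2$ or $\OPT>v$. Bisection on $v$ down to an interval of length $\e/2$ gives an $\e$-optimal point.

(b) A minimiser of $\max_j(A^\top x)_j$ is $(\ln n/\lambda)$-optimal by \eqref{eq:entropy}.

(c) Evaluate $F$ up to $\e/4$ at all averages of $k$ vertices and return the best one. It is $\e$-optimal by Lemma~\ref{lem:sparse}.
\end{proof}

\section{From formulae to games}\label{sec:red}
The search in Theorem~\ref{th:upper}(c) runs over $O(\kappa\ln N)$ bits. We now show that a game can encode a formula of that size, for all $\lambda$ between the two thresholds.

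\begin{theorem}\label{th:red}
For every rational $\delta\in(0,1)$ there are $c>0$ and $N_0$ such that the following holds. Let $N\ge N_0$, let
\begin{equation}\label{eq:window}
N^{-c}\le\e\le\frac18,\qquad 2+\delta\le\lambda\le(1-\delta)\frac{\ln N}{\e},
\end{equation}
and let $\varphi$ be a regular formula with $|\varphi|\le c\,\kappa\ln N$. Then a zero-sum game with at most $N$ actions per player and a number $v$ can be computed deterministically in time $\mathrm{poly}(N)$, such that
\[
\varphi\text{ satisfiable}\ \Longrightarrow\ \OPT\le v-(1+c)\e,\qquad\quad\varphi\text{ far}\ \Longrightarrow\ \OPT\ge v.
\]
\end{theorem}

The proof needs two lemmas. The first expresses satisfiability through the second moments of bounded linear forms. For a family $(y_j)_{j\in J}$, we write $\av{y}$ for the average $|J|^{-1}\sum_jy_j$.

\begin{lemma}\label{lem:quad}
Let $k\ge1$ be a power of two, let $b$ be a multiple of $15$, and let $\varphi$ be regular with $|\varphi|\le kb$. In time $\mathrm{poly}(k4^b)$ one can construct linear forms $(\zeta_j,\omega_j)_{j\in J}$ on $\Delta_m$, with $m\le2k4^b$, $|J|=2kb$, and coefficients in $\{-1,0,1\}$, that have the following properties.
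\begin{itemize}
\item[(i)] If $\varphi$ is satisfiable, then for every $a\ge0$ there is a point of $\Delta_m$ at which
\[
\omega=0,\qquad\av{\zeta^2}=\frac1k,\qquad\av{\cosh(a\zeta)}\le e^{a^2/(2k)}.
\]
\item[(ii)] If $\varphi$ is far, then at every point of $\Delta_m$,
\[
\av{\zeta^2}\le\frac{1-\theta}{k}+\frac3\theta\av{\omega^2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Blocks.} Replacing $\varphi$ with disjoint copies of itself, we may assume that $kb/2\le|\varphi|\le kb$. Let $U$ consist of all occurrences of variables and of enough dummy elements to make $|U|=kb$. List $U$ clause by clause, with the dummies last, and cut the list into $k$ \emph{clause blocks} of size $b$. Next, list $U$ variable by variable in the same way and cut it into $k$ \emph{variable blocks} of size $b$. Since $15$ divides $b$, the first partition splits no clause and the second splits no variable. We number the blocks $1,\dots,2k$.

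Each $u\in U$ joins one clause block to one variable block. This defines a $b$-regular bipartite multigraph, which by K\H{o}nig's theorem is a union of $b$ perfect matchings. Hence there is a partition $U=U_1\cup\dots\cup U_b$ in which every $U_t$ meets every block exactly once.

\emph{Rows.} A map $f:I\to\{0,1\}$ on a clause block $I$ is \emph{admissible} if the values that it gives to the occurrences satisfy all clauses in $I$. On a variable block, it is admissible if it is constant on the five occurrences of each variable. A row is a triple $(I,f,\chi)$ of a block $I$, an admissible map $f$, and arbitrary signs $\chi:I\to\{-1,1\}$. There are at most $2k4^b$ rows.

\emph{Forms.} Let $H$ be the Sylvester--Hadamard matrix of order $2k$. Its entries are $\pm1$, its first column is constant, and $HH^\top=H^\top H=2k\,\mathrm{Id}$. For each $t$, fix a bijection $\iota_t:U_t\times\{0,1\}\to\{1,\dots,2k\}$. Let $J:=\{1,\dots,b\}\times\{1,\dots,2k\}$. For $j=(t,r)$, the coefficient of the row $(I,f,\chi)$ is
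\[
\chi(u)H_{\iota_t(u,f(u)),r}\ \text{ in }\zeta_j,\qquad\quad H_{I,r}\mathbf 1[r\ne1]\ \text{ in }\omega_j,
\]
where $u$ is the unique element of $I\cap U_t$.

For $x\in\Delta_m$, let $p_I$ be the total mass of the rows of block $I$, and let $d_I:=p_I-1/(2k)$. Define $z_u\in\mathbb R^{\{0,1\}}$ by
\[
z_u(i):=\sum_{(I,f,\chi):\ u\in I,\ f(u)=i}\chi(u)\,x_{(I,f,\chi)}.
\]
Then $\zeta_{(t,r)}=\sum_{u\in U_t}\sum_iz_u(i)H_{\iota_t(u,i),r}$. We also have $\omega_{(t,r)}=\sum_Id_IH_{I,r}$ for every $r$, because $\sum_Id_I=0$ and all columns of $H$ but the first sum to zero. Orthogonality gives
\begin{equation}\label{eq:parseval}
\av{\zeta^2}=\frac1b\sum_{u\in U}\|z_u\|_2^2,\qquad\av{\omega^2}=\sum_Id_I^2.
\end{equation}

\emph{Proof of (i).} Let $f:U\to\{0,1\}$ come from a satisfying assignment, with value $0$ on the dummies. Draw $\chi\in\{-1,1\}^U$ uniformly and put mass $1/(2k)$ on each row $(I,f|_I,\chi|_I)$. Then $d=0$, and the only non-zero entry of $z_u$ is $\chi(u)/k$. So $\omega=0$ and $\av{\zeta^2}=1/k$ for every $\chi$. Each $\zeta_j$ is an average of $k$ independent random signs, whence
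\[
\E_\chi\av{\cosh(a\zeta)}=\cosh^k(a/k)\le e^{a^2/(2k)}.
\]
Some $\chi$ does at least as well as this expectation.

\emph{Proof of (ii).} Fix $x$. Independently for each block $I$, draw one of its rows with probability proportional to $x$, or take any of its rows if $p_I=0$. Let $\mu_{I,u}\in\Delta_2$ be the law of the value that this row gives to $u$. The variable blocks define an assignment, which violates at least $\alpha|\varphi|/3\ge4\theta kb$ clauses. Each violated clause contains an occurrence on which its two blocks disagree. If $I$ and $I'$ denote the two blocks of $u$, then
\[
\sum_u\|\mu_{I,u}+\mu_{I',u}\|_2^2\le\sum_u\big(4-2\,\mathbb P(I\text{ and }I'\text{ disagree on }u)\big)\le4(1-2\theta)kb.
\]
Moreover,
\[
\|z_u\|_2\le\|p_I\mu_{I,u}+p_{I'}\mu_{I',u}\|_2\le\frac1{2k}\|\mu_{I,u}+\mu_{I',u}\|_2+|d_I|+|d_{I'}|.
\]
Each block has $b$ elements, so \eqref{eq:parseval} and Minkowski's inequality yield
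\[
\av{\zeta^2}^{1/2}\le\Big(\frac{1-2\theta}{k}\Big)^{1/2}+\big(2\av{\omega^2}\big)^{1/2}.
\]
Now apply $(X+Y)^2\le(1+\theta)X^2+(1+1/\theta)Y^2$ and use $\theta\le\frac12$.
\end{proof}

The follower reacts to exponential moments rather than to second moments, and the leader could inflate these through a few large values of $\zeta_j$. The next lemma prevents this by comparing two partition functions. For a finite list $\mathcal L$ of linear forms, with repetitions allowed, define
\[
Z_{\mathcal L}(x):=\frac1{|\mathcal L|}\sum_{y\in\mathcal L}e^{y(x)},\qquad M_{\mathcal L}(x):=\frac{\sum_{y\in\mathcal L}y(x)e^{y(x)}}{\sum_{y\in\mathcal L}e^{y(x)}}.
\]

\begin{lemma}\label{lem:lists}
For every $\Gamma\ge1$ there are $L\in\mathbb N$ and $C\ge1$ such that the following holds. Let $0<g\le\Gamma$, let $k,b,\varphi,m$ be as in Lemma~\ref{lem:quad}, and put $W:=C\sqrt{gk}$. There are explicit lists $\cG$ and $\cB$, each of $(64kb)^L$ linear forms on $\Delta_m$ with coefficients in $[-W,W]$, and a number $\tau\in[0,W]$, such that $M_\cG,M_\cB\ge0$ everywhere and:
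\begin{itemize}
\item[(i)] if $\varphi$ is satisfiable, then at some point $\ln(Z_\cG/Z_\cB)\ge\tau+g/2$ and $M_\cG,M_\cB\le12g/\theta$;
\item[(ii)] if $\varphi$ is far, then $\ln(Z_\cG/Z_\cB)\le\tau-g/2$ at every point.
\end{itemize}
\end{lemma}
\begin{proof}
Set
\[
L:=\lceil12\Gamma/\theta^2\rceil,\qquad s:=\frac{6g}{L\theta}\le\frac\theta2,\qquad a:=\sqrt{sk},\qquad R:=\frac6\theta.
\]
We first build two lists of length $32|J|=64kb$. For each $j\in J$, the list $\cG_0$ receives $16$ copies of each of $\pm a\zeta_j$. The list $\cB_0$ receives the four forms $\pm2a\zeta_j$ and $\pm Ra\omega_j$, and $28$ copies of the zero form. Thus
\[
Z_{\cG_0}=\av{\cosh(a\zeta)},\qquad Z_{\cB_0}=\frac78+\frac1{16}\av{\cosh(2a\zeta)}+\frac1{16}\av{\cosh(Ra\omega)}.
\]
Both are at least $1$. Both lists are symmetric under $y\mapsto-y$, so $M_{\cG_0},M_{\cB_0}\ge0$. Comparing Taylor coefficients shows that
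\begin{equation}\label{eq:cosh}
\cosh y\le\frac{15}{16}+\frac1{16}\cosh(2y)+\frac38y^2\qquad(y\in\mathbb R).
\end{equation}
Put $\tau_0:=\frac38(1-\theta)s$.

Suppose that $\varphi$ is far. By Lemma~\ref{lem:quad}(ii) and the choice of $R$,
\[
\frac38a^2\av{\zeta^2}\le\tau_0+\frac{9a^2}{8\theta}\av{\omega^2}\le\tau_0+\frac1{16}\big(\av{\cosh(Ra\omega)}-1\big).
\]
Together with \eqref{eq:cosh}, this gives at every point
\begin{equation}\label{eq:no}
Z_{\cG_0}\le Z_{\cB_0}+\tau_0\le e^{\tau_0}Z_{\cB_0}.
\end{equation}

Suppose that $\varphi$ is satisfiable, and take the point from Lemma~\ref{lem:quad}(i) for the parameter $4a$. Since $8s\le1$, we have $\av{\cosh(4a\zeta)}\le e^{8s}\le1+8s+64s^2$. Inequality \eqref{eq:cosh} with $y=2a\zeta_j$ then gives $\av{\cosh(2a\zeta)}\le1+2s+4s^2$. Hence $Z_{\cB_0}\le1+s/8+s^2/4$, while $Z_{\cG_0}\ge1+s/2$. It follows that
\begin{equation}\label{eq:yes}
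\ln\frac{Z_{\cG_0}}{Z_{\cB_0}}\ge\Big(\frac s2-\frac{s^2}8\Big)-\Big(\frac s8+\frac{s^2}4\Big)=\frac38s(1-s)\ge\tau_0+\frac{\theta s}6=\tau_0+\frac gL.
\end{equation}
At the same point, the inequality $y\sinh y\le(\cosh(2y)-1)/2$ shows that
\[
M_{\cG_0}\le\frac{2s+4s^2}{2}\le2s,\qquad M_{\cB_0}\le\frac{8s+64s^2}{32}\le2s.
\]

Finally, let $\cG$ list the sums $y_1+\dots+y_L$ over all $(y_1,\dots,y_L)\in\cG_0^L$, and define $\cB$ likewise. Then $Z_\cG=Z_{\cG_0}^L$ and $M_\cG=LM_{\cG_0}$, and the same holds for $\cB$. With $\tau:=L\tau_0+g/2$, the claims follow from \eqref{eq:no}, \eqref{eq:yes}, and $2Ls=12g/\theta$. The coefficients are bounded by $LRa$, which equals $C\sqrt{gk}$ for $C:=R\sqrt{6L/\theta}$. Also, $\tau\le Ls\le LRa$.
\end{proof}

We can now assemble the games. For bounded $\lambda$, we use the concavity of $t\mapsto te^t$ on $t<-2$. For large $\lambda$, the list $\cG$ plays the role of the bait in Example~\ref{ex:bait}.

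\begin{proof}[Proof of Theorem~\ref{th:red}]
Fix $\Gamma\ge1$ with $\tanh(\Gamma/4)\ge1-\delta/4$, take $L$ and $C$ from Lemma~\ref{lem:lists}, and fix an integer
\[
\lambda_0\ge\max\big\{8C\sqrt\Gamma,\ 768\Gamma/(\theta\delta)\big\}.
\]
These constants depend only on $\delta$. In what follows, we take $c$ sufficiently small and then $N_0$ sufficiently large.

Let $b:=15\lfloor(\log_2N)/60\rfloor$, so that $4^b\le\sqrt N$ and $b\ge(\ln N)/5$. In both cases below we choose a power of two $k$ with $c_0\kappa\le k\le\kappa$, where $c_0>0$ depends only on $\delta$. By \eqref{eq:window}, $\kappa\le N^{2c}\ln^2N$. Therefore,
\begin{equation}\label{eq:sizes}
|\varphi|\le kb,\qquad64kb\le N^{3c},\qquad2k4^b\le N.
\end{equation}
So the two lemmas apply and produce at most $N$ rows. We first construct games with real entries and a gap of at least $(1+\delta/8)\e$, and round them at the end.

\medskip\noindent\emph{Case 1: $\lambda\le\lambda_0$.} Set
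\[
D:=2+\frac\delta2,\qquad a:=\frac{\delta\theta}8,\qquad Q:=\Big\lceil\frac1a\Big\rceil,\qquad v:=\frac{2+3\delta/4}{\lambda},
\]
and define $t_0>0$ by
\begin{equation}\label{eq:t0}
Q\,t_0e^{t_0}=e^{-D}\Big(D+\frac{\delta a^2}{4}\cdot\frac{1-\theta}k\Big).
\end{equation}
The right-hand side is less than $1$, so $t_0\le1/Q\le\delta/8$. For each $j\in J$ and each choice of sign, the game has
\[
\text{one column }\ v+\frac{-D\pm a\zeta_j}{\lambda}\qquad\text{and}\qquad Q\text{ columns }\ v+\frac{t_0\pm a\omega_j}{\lambda}.
\]
All payoffs lie in $[0,(2+\delta)/\lambda]\subseteq[0,1]$. The number of columns is $4(Q+1)kb\le N$.

Let $\psi(t,y):=e^t(t\cosh y+y\sinh y)$, which is the average of $(t\pm y)e^{t\pm y}$ over the two signs. Then $\lambda(F-v)=G/Z$, where
\[
G:=\av{\psi(-D,a\zeta)}+Q\av{\psi(t_0,a\omega)},\qquad Z:=e^{-D}\av{\cosh(a\zeta)}+Qe^{t_0}\av{\cosh(a\omega)}\le3Q.
\]
We have $\psi(t_0,y)\ge t_0e^{t_0}+y^2$, with equality at $y=0$. Further,
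\[
-e^D\psi(-D,y)=\sum_{i\ge0}(D-2i)\frac{y^{2i}}{(2i)!}.
\]
The coefficients with $i\ge2$ are negative, and their absolute values sum to at most $\sinh(1)-1<1$. Hence
\begin{equation}\label{eq:psi}
D+\frac\delta4y^2-y^4\le-e^D\psi(-D,y)\le D+\frac\delta4y^2\qquad(|y|\le1).
\end{equation}

If $\varphi$ is far, then \eqref{eq:t0}, \eqref{eq:psi}, and Lemma~\ref{lem:quad}(ii) give, at every point,
\[
G\ge\Big(Q-\frac{3\delta e^{-D}}{4\theta}\Big)a^2\av{\omega^2}\ge0.
\]
Thus $\OPT\ge v$. If $\varphi$ is satisfiable, take a point from Lemma~\ref{lem:quad}(i). There $\av{\zeta^4}\le\av{\zeta^2}=1/k$, and so
\[
G\le-e^{-D}\frac{a^2}k\Big(\frac{\delta\theta}4-a^2\Big)\le-\frac{e^{-3}a^3}{k}.
\]
Thus $\OPT\le v-c_1/k$, where $c_1:=e^{-3}a^3/(3Q\lambda_0)$.

If $\e\le c_1/2$, choose a power of two $k\ge1$ in $[c_1/(8\e),c_1/(2\e)]$. The gap is then at least $2\e$, and $k$ has the required size because $1/\e\le\kappa\le\lambda_0^2/\e$. If $\e>c_1/2$, then $\kappa$ is bounded and $|\varphi|=O(\ln N)$. We then decide $\varphi$ by exhaustive search and output $v=1$ together with a $1\times1$ game, whose entry is $0$ if $\varphi$ is satisfiable and $1$ otherwise.

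\medskip\noindent\emph{Case 2: $\lambda>\lambda_0$.} Set
\[
D_0:=\min\Big\{\frac\lambda4,\Big(1-\frac\delta4\Big)\ln N\Big\},\qquad\rho:=\frac{\lambda\e}{(1-\delta/2)D_0},\qquad g:=\Gamma\rho.
\]
The bounds $\e\le1/8$ and $\lambda\e\le(1-\delta)\ln N$ imply $\rho\le1$. The choices of $\lambda_0$ and $N_0$ give $D_0\ge192\Gamma/(\theta\delta)$. Choose a power of two $k\ge1$ with
\begin{equation}\label{eq:k}
\frac{\lambda^2}{256C^2g}\le k\le\frac{\lambda^2}{64C^2g}.
\end{equation}
This is possible since $\lambda\ge8C\sqrt\Gamma$, and $k$ has the required size since $\kappa/(8\Gamma)\le\lambda^2/g\le\kappa$. Lemma~\ref{lem:lists} now provides $\cG$, $\cB$, and $\tau$, with $W\le\lambda/8$.

Take an integer $Q\in[e^{D_0},2e^{D_0}]$ and put $D:=\tau+\ln Q$. As $\lambda\ge8$, we have $D_0\le D\le\lambda/2$. The game has
\[
Q\text{ columns }\ \frac34+\frac{y-D}\lambda\ \text{ for each }y\in\cG,\qquad\text{one column }\ \frac34+\frac y\lambda\ \text{ for each }y\in\cB.
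\]
All payoffs lie in $[\frac18,\frac78]$. By \eqref{eq:sizes}, there are at most $3N^{1-\delta/4}N^{3cL}\le N$ columns, provided that $c\le\delta/(24L)$.

Write $\sig(t):=1/(1+e^{-t})$. The odds that the follower plays a column of the first kind are $Qe^{-D}Z_\cG/Z_\cB$, so the probability of this event is
\begin{equation}\label{eq:p}
p=\sig\big(\ln(Z_\cG/Z_\cB)-\tau\big).
\end{equation}
Conditioning on the kind of the column gives
\[
\lambda\Big(F-\frac34\Big)=-Dp+pM_\cG+(1-p)M_\cB.
\]
Let $v:=\frac34-D\,\sig(-g/2)/\lambda$. If $\varphi$ is far, then $p\le\sig(-g/2)$ everywhere, and so $\OPT\ge v$. If $\varphi$ is satisfiable, then Lemma~\ref{lem:lists}(i) and the identity $\sig(g/2)-\sig(-g/2)=\tanh(g/4)$ give
\[
\lambda(v-\OPT)\ge D\tanh(g/4)-\frac{12g}\theta.
\]
By concavity, $\tanh(g/4)\ge\rho\tanh(\Gamma/4)$. Hence
\[
D\tanh(g/4)\ge\frac{1-\delta/4}{1-\delta/2}\,\lambda\e\ge\Big(1+\frac\delta4\Big)\lambda\e,\qquad\frac{12g}\theta\le\frac{24\Gamma}{\theta D_0}\lambda\e\le\frac\delta8\lambda\e.
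\]
We conclude that $\OPT\le v-(1+\delta/8)\e$.

\medskip\noindent\emph{Rounding.} Replace each entry with a rational number in $[0,1]$ that has $O(\ln N)$ bits and lies within $N^{-2}$ of it. By \eqref{eq:lip} and \eqref{eq:window}, this changes $F$ by at most $(1+\lambda)N^{-2}=o(\e)$. After lowering $v$ by $o(\e)$ to a suitable rational number, both implications of the theorem hold for $c\le\delta/16$. Every step takes time polynomial in $N$.
\end{proof}

\section{Sharp thresholds and the optimal exponent}\label{sec:lower}
We now turn the reduction into lower bounds on the running time. Fix $\delta$, and take $c\le1$ from Theorem~\ref{th:red}. Let $(\lambda_N,\e_N)$ be rational numbers that are computable in time $\mathrm{poly}(N)$ and satisfy \eqref{eq:window} for all large $N$. Define $\kappa_N$ by \eqref{eq:kappa}. A \emph{solver} is an algorithm that receives $N$ and a zero-sum game with at most $N$ actions per player and entries of $O(\ln N)$ bits. It must return an $\e_N$-optimal strategy for the parameter $\lambda_N$.

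\begin{theorem}\label{th:lower}
There are $c',\kappa_*>0$, independent of the sequence $(\lambda_N,\e_N)$, for which the following statements hold. The conditions on $\kappa_N$ are required only for large $N$.
\begin{itemize}
\item[(a)] If $\kappa_N\ge N^\gamma$ for some $\gamma>0$, then no solver runs in time $\mathrm{poly}(N)$ unless $\mathrm P=\mathrm{NP}$.
\item[(b)] If $\kappa_N\ge\kappa_*$ and $\kappa_{N+1}\le2\kappa_N$, then no solver runs in time $O(N^{c'\kappa_N})$ under Assumption~\ref{ass:gap}.
\item[(c)] If $\kappa_N\ge\ln N$ and $\kappa_{N+1}\le2\kappa_N$, then no solver runs in time $O(N^{\kappa_N/\ln^{\beta_1}\kappa_N})$ under Assumption~\ref{ass:eth}.
\end{itemize}
\end{theorem}
\begin{proof}
Let all conditions hold for $N\ge N_1$, where $N_1\ge\max\{N_0,3\}$. Given a large regular formula $\varphi$, find the least $N\ge N_1$ with $c\kappa_N\ln N\ge|\varphi|$. Build the game of Theorem~\ref{th:red} and let $x$ be the solver's output. If $\varphi$ is far, then $F(x)\ge v$. If $\varphi$ is satisfiable, then $F(x)\le v-c\e_N$. Evaluating $F(x)$ up to $c\e_N/4$ separates the two cases. Apart from the solver, all of this takes time $\mathrm{poly}(N)$.

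In (a), $N$ is polynomial in $|\varphi|$, so Proposition~\ref{prop:pcp}(a) applies.

In (b) and (c), we have $N>N_1$ once $|\varphi|$ is large. The minimality of $N$ then gives $\kappa_N\ln N\le4|\varphi|/c$. For (c), note also that $|\varphi|\le\kappa_N^2$ and $\kappa_N\to\infty$. The total time is therefore $\exp(O(|\varphi|/\ln^{\beta_1}|\varphi|))$, which contradicts Proposition~\ref{prop:pcp}(c).

For (b), take $c':=c\beta_0/4$, so that the solver needs time $O(e^{\beta_0|\varphi|})$. The remaining work takes time $O(N^{C_1})$ for some $C_1$. Here we use the convention that the degree of the polynomial bounding the time to compute $(\lambda_N,\e_N)$ is fixed in advance, together with $\delta$, so that $C_1$ does not depend on the sequence. With $\kappa_*:=C_1/c'$, this work also takes time $O(e^{\beta_0|\varphi|})$. This contradicts Proposition~\ref{prop:pcp}(b).
\end{proof}

Part (b) matches Theorem~\ref{th:upper}(c) up to the constant in the exponent. We spell out four special cases.

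\paragraph{The lower threshold.} Fix $\lambda>2$, take $\delta\le\lambda-2$, and let $\e_N$ be of order $N^{-c}$. By (a), no algorithm finds $\e$-optimal strategies in time $\mathrm{poly}(m,n,1/\e)$ unless $\mathrm P=\mathrm{NP}$. So the constant $2$ in Theorem~\ref{th:upper}(a) is exact.

\paragraph{The upper threshold.} Let $\e_N$ be of order $N^{-c}$, and let $\lambda_N\e_N/\ln N$ lie between $1-2\delta$ and $1-\delta$, where $\delta<1/2$. By (a), no polynomial-time algorithm guarantees the error $(1-2\delta)\ln n/\lambda$ unless $\mathrm P=\mathrm{NP}$. The minimax strategy ignores the follower's mistakes and has error at most $\ln n/\lambda$. This guarantee cannot be improved by any constant factor.

\paragraph{Constant parameters.} For fixed $\lambda\ge2+\delta$ and fixed $\e$, Theorem~\ref{th:upper}(c) runs in the polynomial time $N^{O(\lambda^2/\e)}$. By (b), the degree has to grow like $\lambda^2/\e$. In particular, Gap-ETH excludes every running time of the form $f(\lambda,\e)\,\mathrm{poly}(N)$.

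\paragraph{The hardest opponent.} Fix $\e\le1/8$ and let $\lambda_N=\lfloor\log_2N\rfloor/(2\e)$, which satisfies \eqref{eq:window} with $\delta=1/4$. The optimal time is $N^{\Theta(\ln^2N/\e^2)}$ under Gap-ETH. Under ETH alone, the exponent is still at least $\ln^2N/(\ln\ln N)^{O(1)}$.

\section{General-sum games}\label{sec:general}
Both thresholds come from the link between the follower's gain and the leader's loss. Without this link, neither of them survives.

\begin{theorem}\label{th:general}
In a general-sum game, an $\e$-optimal strategy can be computed in time $m^k\,\mathrm{poly}(m,n,k)$, where $k=\lceil(2\lambda+\lambda^2)/\e\rceil$. Conversely, Theorems~\ref{th:red} and \ref{th:lower} hold for general-sum games if $\kappa$ is replaced with $\lambda^2/\e$ and \eqref{eq:window} is replaced with $N^{-c}\le\e\le1/8$ and $0<\lambda\le N^c$.
\end{theorem}
\begin{proof}
The algorithm follows from Lemma~\ref{lem:sparse} as before. For the reduction, take $\Gamma:=2$ and $g:=16\e$, and let $b$ be as in the proof of Theorem~\ref{th:red}. If $\lambda^2<64C^2g$, then $\lambda^2/\e$ is bounded and we decide $\varphi$ by exhaustive search. Otherwise, choose $k$ by \eqref{eq:k}, so that $k=\Theta(\lambda^2/\e)$, and apply Lemma~\ref{lem:lists}.

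Define the follower's matrix $A$ as in Case~2, but with $Q:=1$ and $D:=\tau$. For small $c$ and large $N$, the game has at most $N$ rows and $2(64kb)^L\le N$ columns. Let the leader lose $0$ in the columns from $\cG$ and $1$ in the columns from $\cB$. Then $F=1-p$, with $p$ from \eqref{eq:p}. The gap between far and satisfiable formulae is at least $\tanh(g/4)=\tanh(4\e)\ge2\e$. The rounding step and the proof of Theorem~\ref{th:lower} are unchanged.
\end{proof}

The general-sum problem is thus NP-hard for every fixed $\lambda>0$ at inverse polynomial accuracy. When $\lambda$ is a small power of $N$, it is NP-hard already for $\e=1/8$. For $\lambda\ge1$ in the range of the theorem, the optimal exponent under Gap-ETH is $\Theta(\lambda^2/\e)$.

\section{Learning to commit}\label{sec:learn}
We finally consider a leader who has to learn a zero-sum game with at most $N$ actions per player. The parameter $\lambda$ is a fixed constant and the horizon $T$ is known. In round $t$, the leader chooses $x_t$, and the actions $i_t\sim x_t$ and $j_t\sim q(A^\top x_t)$ are drawn independently. The leader observes both actions and a fresh random loss in $[0,1]$ with mean $A_{i_tj_t}$. We call a learner \emph{efficient} if it runs in time $\mathrm{poly}(N,T)$ and, for some $\gamma>0$, satisfies
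\[
\E\sum_{t=1}^T\big(F(x_t)-\OPT\big)\le\mathrm{poly}(N)\,T^{1-\gamma}.
\]

\begin{theorem}\label{th:learn}
For every fixed $\lambda$, some learner has expected regret $O(N^2T^{2/3})$. For $\lambda\le2$, this learner is efficient. For $\lambda>2$, no learner is efficient unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
Play the uniform strategy for $T_0:=\lceil T^{2/3}\rceil$ rounds. Let $\hat A_{ij}$ be the mean of the $n_{ij}$ losses observed at $(i,j)$, or $0$ if $n_{ij}=0$. In each round, every pair has probability at least $e^{-\lambda}N^{-2}$. Hence
\[
\E(\hat A_{ij}-A_{ij})^2\le\E\frac{2}{n_{ij}+1}\le\frac{2e^\lambda N^2}{T_0},\qquad\E\max_{i,j}|\hat A_{ij}-A_{ij}|\le N^2\sqrt{\frac{2e^\lambda}{T_0}}.
\]
In the remaining rounds, play a $(1/T)$-optimal strategy for $\hat A$. By \eqref{eq:lip}, the expected regret is at most $T_0+1+2(1+\lambda)TN^2\sqrt{2e^\lambda/T_0}$. For $\lambda\le2$, Theorem~\ref{th:upper}(a) finds this strategy in polynomial time.

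Now let $\lambda>2$ and suppose that an efficient learner exists. Take the game of Theorem~\ref{th:red}, with $\e$ of order $N^{-c}$ and $N=\mathrm{poly}(|\varphi|)$. Choose $T=\mathrm{poly}(N)$ so that the expected regret is at most $\e T/4$. By Markov's inequality, some $x_t$ is $\e$-optimal with probability at least $3/4$. The interaction can be simulated in polynomial time up to total variation distance $1/4$. Evaluate every $F(x_t)$ up to $c\e/4$, and accept if some estimate is below $v-c\e/2$. This procedure accepts satisfiable formulae with probability at least $1/2$ and never accepts far ones. Proposition~\ref{prop:pcp}(a) gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined the complexity of optimal commitment against a logit opponent in zero-sum matrix games. A sufficiently noisy opponent can be handled by convex optimisation, and a sufficiently rational one by linear programming. These methods reach exactly to $\lambda=2$ and asymptotically to $\lambda=\ln N/\e$, and no polynomial-time method reaches further unless $\mathrm P=\mathrm{NP}$. In between, a search over sparse strategies is optimal under Gap-ETH, up to the constant in the exponent. For a fixed $\lambda>2$, the obstacle to learning is computational rather than statistical.

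Our exponent is tight for $N^{-c}\le\e\le1/8$ and for $\lambda$ at a fixed relative distance from both thresholds. We have not determined how its constant decays as $\lambda$ approaches either of them.

\end{document}
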